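# Relaxation Times of Singular Learning Machines in Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

**Mathematical Symbols**

- $W$ : compact convex parameter set in $\mathbf R^d$, with points $x,y,z$
- $K$ : Kullback information, or any real analytic loss
- $W_s$ : the set $\{x\in W\mid K(x)\le s\}$
- $\psi$ : *a priori* probability density
- $n$ : number of training samples, or inverse temperature
- $\ell$ : $\log n$
- $\|f\|^2,\ \mathcal E(f)$ : weighted square norm and Dirichlet form
- $\tau_j(n)$ : $j$-th relaxation time
- $\Delta_j,\ \mu_j$ : exponential rate and exponent of $\tau_j(n)$
- $\rho,\ D$ : conformal factor on $W$ and its distance
- $\Phi_\theta$ : family of bi-Lipschitz homeomorphisms

## Abstract

The stochastic complexity of a singular learning machine is governed by a rational number, the learning coefficient. We study the corresponding question for the time which Langevin dynamics needs to sample the density $e^{-nK}\psi$. For every real analytic $K$, with no condition on its minima or saddles, each slow relaxation time is given up to logarithmic factors by a shortest path formula, and has the form $e^{\Delta n}n^{\mu+o(1)}$. If all stationary points of $K$ are true parameters, then $\Delta=0$ and $\mu$ is rational. In general $\mu$ can be irrational: it varies continuously in a family of polynomials whose saddles have the same resolution data. The method is a random bi-Lipschitz deformation of the parameter space which almost preserves $K$.

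**Key words and phrases.** Non-regular learning machines, Bayesian estimate, Markov chain Monte Carlo, spectral gap, Eyring–Kramers law, resolution of singularities, subanalytic sets, reduced rank regression.

## 1 Introduction

The true parameters of a layered learning machine usually form a singular variety. For reduced rank regression with true matrix zero, this variety is $\{(A,B)\mid BA=0\}$. It can have several components, and a sampler must travel between them through their singular intersections.

The equilibrium theory of such machines is well developed. Watanabe (2001) proved that the stochastic complexity is
$$\lambda\log n-(m-1)\log\log n+O(1)$$
with a rational $\lambda$. Aoyagi & Watanabe (2005) determined $\lambda$ and $m$ for reduced rank regression, and proposed these values as a basis for studying the accuracy of Markov chain Monte Carlo methods. The values tell us what a sampler should return, but not how long it has to run. Hitchcock & Hoogland (2025) discuss the lack of a convergence theory for degenerate losses.

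For Langevin dynamics, the running time is measured by the inverse eigenvalues $\tau_j(n)$ of the generator. Their exponential rates are known in great generality (Holley, Kusuoka & Stroock (1989), Le Peutrec, Nier & Viterbo (2024)). The power of $n$ in front of the exponential has been obtained under assumptions on the critical points:

- for Morse functions, by Helffer, Klein & Nier (2004) and Bovier, Gayrard & Klein (2005);
- for Morse–Bott functions, by Assal, Bony & Michel (2025);
- for degenerate saddles of special forms, by Berglund & Gentz (2010) and Avelin, Julin & Viitasaari (2023);
- for the passage time from a singular well over a nondegenerate saddle, by Wang & Zhu (2026).

When there is no energy barrier, Gong, He & Shen (2025) bound the relaxation time under a Polyak–Łojasiewicz condition, with a smooth set of minima. Singular learning machines in general satisfy none of these assumptions.

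In this paper we assume only that $K$ is analytic, and prove
$$1+\tau_j(n)=e^{\Delta_jn}\,n^{\mu_j+o(1)}\qquad\text{for every }j .$$
The exponent $\mu_j$ is the dynamical counterpart of $\lambda$. It is rational on every small ball around a true parameter. Globally it need not be rational, and it is not determined by the multiplicities in a resolution of singularities.

The proof compares the Dirichlet form with lengths of paths in a conformal metric, in the spirit of extremal length (Ahlfors & Beurling (1950)). We construct one metric for which this comparison is sharp up to logarithms, and then show that its distance is, again up to a logarithm, a tame function.

## 2 Bayesian learning and Langevin dynamics

Let $W\subset\mathbf R^d$ be compact and convex, with nonempty interior, and defined by finitely many real analytic inequalities. Balls and boxes are examples. Let $K$ be real analytic near $W$ and nonconstant, with $\min_WK=0$. Let $\psi$ be smooth and positive on $W$.

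If $K$ is the Kullback information, $e^{-nK}\psi$ is the idealized posterior whose integral defines $\lambda$. If $K$ is the training loss of a fixed sample, it is the Gibbs posterior at inverse temperature $n$. The posterior of a random sample of size $n$ is treated in the Corollary of Section 4.

Langevin dynamics is the diffusion
$$dx=(-n\nabla K+\nabla\log\psi)\,dt+\sqrt2\,dB_t,$$
reflected at the boundary of $W$. Put
$$\|f\|^2=\int_Wf^2e^{-nK}\psi\,dx,\qquad \mathcal E(f)=\int_W|\nabla f|^2e^{-nK}\psi\,dx .$$
The form $\mathcal E$ has eigenvalues $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$, and the relaxation times are
$$\tau_j(n)=\frac1{\gamma_j}=\sup_{\dim\mathcal F=j+1}\ \min_{0\ne f\in\mathcal F}\frac{\|f\|^2}{\mathcal E(f)}.\tag{1}$$
Here $\mathcal F$ runs over subspaces of $H^1(W)$ or, equivalently, of $C^1(W)$. By (1), the prior changes $\tau_j$ only by a bounded factor. So we take $\psi=1$.

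Some of our statements use the following condition, which says that every stationary point of $K$ on $W$ is a zero of $K$.

**(N)** For each $x\in W$ with $K(x)>0$, there is $y\in W$ with $\nabla K(x)\cdot(x-y)>0$.

Throughout, $n$ is a large real number and $\ell=\log n$. Positive constants $c,C$ may change from line to line. They may depend on $K$, $W$ and $j$, but not on $n$ or on the points considered. We write $u\asymp v$ for $cu\le v\le Cu$.

## 3 Resolution of singularities and subanalytic sets

This section states the known results which we use.

**Theorem 1 (Hironaka (1964))** *Let finitely many nonzero real analytic functions be given near $W$. There is a proper analytic map $\pi$ from a manifold onto a neighborhood of $W$, which is an isomorphism outside their zero sets, with the following property. Around each point there are coordinates $u$ in which each function composed with $\pi$, and the Jacobian of $\pi$, is a monomial times a nonvanishing analytic function.*

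"Subanalytic" will mean globally subanalytic, that is, definable in the structure $\mathbf R_{\rm an}$. The set $W$ and the function $K|_W$ are subanalytic. A subanalytic function of one variable $s$ is either zero for large $s$ or asymptotic to a nonzero multiple of a rational power of $s$.

**Theorem 2 (Parusiński (1994), Lion & Rolin (1997))** *Let $g(x,y)$ be a subanalytic function on a subset of $\mathbf R^k\times\mathbf R$. Its domain is a finite disjoint union of subanalytic cells. Each is a graph $\{y=\alpha(x)\}$ or a band $\{\alpha(x)<y<\beta(x)\}$ over a base in $\mathbf R^k$, with infinite ends allowed. On each band,*
$$g=a(x)\,|y-e(x)|^{r}\;U\big(a_1(x)|y-e(x)|^{r_1},\dots,a_p(x)|y-e(x)|^{r_p}\big).\tag{2}$$
*The exponents are rational. The functions $a,a_i,e$ are analytic and subanalytic, and the center $e(x)$ is not in $(\alpha(x),\beta(x))$. The argument of $U$ stays in a compact set, near which $U$ is analytic and has no zero.*

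**Theorem 3 (Valette (2005))** *Let $Z\subset\mathbf R^d$ be subanalytic with empty interior. Some subanalytic bi-Lipschitz homeomorphism of $\mathbf R^d$ maps $Z$ into the union of the graphs of finitely many subanalytic Lipschitz functions $\xi_1\le\dots\le\xi_k$ on $\mathbf R^{d-1}$.*

Adding the exponential function to $\mathbf R_{\rm an}$ gives the structure $\mathbf R_{\rm an,exp}$. Both structures are o-minimal (van den Dries & Miller (1994)). In either of them, whatever is described by a first-order formula in definable objects is definable. This includes suprema and infima. The following facts are standard consequences of cell decomposition, monotonicity and trivialization.

**Theorem 4 (see van den Dries (1998))** *In either structure:*

*(a) The members of a definable family of sets have a bounded number of connected components, and the relation of lying in the same component is definable.*

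*(b) Two points of such a component are joined in it by a path made of a bounded number of pieces, on each of which all coordinates are monotone. So the part of this path in any ball of radius $r$ has length at most $Cr$.*

*(c) A bounded definable function of $n$ has a limit as $n\to\infty$.*

*(d) A continuous definable function is a trivial fibration over every interval which avoids a certain finite set of values.*

## 4 Relaxation times of singular learning machines

We first show that only finitely many levels of $K$ matter.

**Lemma 1** *There is a finite set $T=\{0=t_1<\dots<t_q\}$ with the following properties, where $\kappa(s)=\min_i|s-t_i|$.*

*(a) There is a bounded vector field $Y$ on $W$ such that $Y\cdot\nabla K\ge\kappa(K)$ almost everywhere, and $-\int_WY\cdot\nabla F\le C\int_WF$ for all $C^1$ functions $F\ge0$.*

*(b) If $0<s<s'$ and $[s,s']\cap T=\emptyset$, then different components of $W_s$ lie in different components of $W_{s'}$.*

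*Under (N), one can take $T=\{0\}$.*

**Proof**

Fix $t\in K(W)$. Apply Theorem 1 to $K-t$ and the functions defining $W$. In each chart, $\pi^{-1}(W)$ is a union of orthants up to a null set.

Consider a chart centered over $W\cap\{K=t\}$. Some coordinate $u_i$ divides $K\circ\pi-t$. If the chart is small, the field
$$2\,\mathrm{sign}(K\circ\pi-t)\,u_i\,\partial/\partial u_i,$$
applied to $K\circ\pi$, is at least $|K\circ\pi-t|$. Cover $\pi^{-1}(W\cap\{K=t\})$ by finitely many such charts. Add these fields with smooth cutoffs $\chi\ge0$ whose sum is $1$ near that set, and push the sum forward by $\pi$. We get a bounded field $Y_t$ with $Y_t\cdot\nabla K\ge0$. For some $\varepsilon_t>0$, it satisfies $Y_t\cdot\nabla K\ge|K-t|$ where $|K-t|<\varepsilon_t$.

Let $J$ be the absolute value of the Jacobian. Then $|\partial_i(\chi u_iJ)|\le CJ$. Integration by parts on an orthant has no boundary term, because of the factor $u_i$. Hence $|\int Y_t\cdot\nabla F|\le C\int F$.

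Finitely many intervals $(t-\varepsilon_t,t+\varepsilon_t)$ cover $K(W)$. Let $Y$ be the sum of the corresponding fields. Let $T$ consist of these values $t$, the value $0$, and the exceptional values of Theorem 4(d) for $K|_W$. Then (a) holds. So does (b), since $W_{s'}$ retracts onto $W_s$.

Now assume (N), and let $\varepsilon>0$. By compactness there is a smooth field
$$Y'=\sum_a\chi_a(x)(x-y_a),\qquad \chi_a\ge0,\quad y_a\in W,$$
supported in $\{K>0\}$, with $Y'\cdot\nabla K\ge0$ on $W$ and $Y'\cdot\nabla K\ge\max_WK$ on $\{K\ge\varepsilon\}$. Since $W$ is convex, $Y'$ has a nonnegative outer normal component. So the divergence theorem gives $-\int Y'\cdot\nabla F\le C\int F$. With $\varepsilon=\varepsilon_0$, the field $Y=Y_0+Y'$ gives (a) for $T=\{0\}$.

The flow of $-Y'$ stays in $W$, does not increase $K$, and carries $W$ into $W_\varepsilon$ in finite time. Taking $\varepsilon=s$ shows that $W_s$ is connected, which gives (b).

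Q.E.D.

Put $S(c)=\{x\in W\mid\kappa(K(x))\le c/n\}$. Lemma 1(a) with $F=f^2e^{-nK}$ gives
$$n\int\kappa(K)f^2e^{-nK}\le C\,(\|f\|^2+\mathcal E(f)).$$
So there is a constant $c_0$ such that
$$\|f\|^2\le2\int_{S(c_0)}f^2e^{-nK}dx+\mathcal E(f).\tag{3}$$
We write $S=S(2c_0)$.

The next lemma is the main tool. It spreads each point $x$ over a region of volume about $\prod_i\delta_i(x)$, with a small relative change of prescribed functions. Part (d) says that, above the scale $\eta$, there is room for only a logarithmic power of such regions. The lifting of maps between Lipschitz graphs follows Valette (2005).

**Lemma 2** *Let $g_1,\dots,g_p:\mathbf R^d\to\mathbf R$ be subanalytic, not necessarily continuous. There are subanalytic Lipschitz functions $\delta_1,\dots,\delta_d:\mathbf R^d\to[0,1]$ and a continuous family of homeomorphisms $\Phi_\theta$ of $\mathbf R^d$, $\theta\in[-\theta_0,\theta_0]^d$, with the following properties. Put $V_\eta=\prod_i(\delta_i+\eta)$.*

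*(a) $\Phi_\theta$ and $\Phi_\theta^{-1}$ are $C$-Lipschitz, and $\delta_i\circ\Phi_\theta\asymp\delta_i$.*

*(b) $|g_l(\Phi_\theta(x))-g_l(x)|\le C|\theta|\,|g_l(x)|$ for all $x$ and $l$.*

*(c) $\mathrm{vol}\{\theta:|\Phi_\theta(x)-y|\le\eta\}\le C\eta^d/V_\eta(x)$ for all $x,y$ and $\eta>0$.*

*(d) $\int_Bdx/V_\eta(x)\le C_B(\log(1/\eta))^d$ for each ball $B$ and $\eta\le1/2$.*

**Proof**

We always decrease $\theta_0$ so that $C|\theta|\le1/2$ in (b). Then $\Phi_\theta^{-1}$ satisfies (b) with $2C$, and a set whose indicator is among the $g_l$ is mapped onto itself. We use induction on $d$, the case $d=0$ being trivial. Below, $g$ denotes any of the $g_l$.

(Step 1: straightening.)

Apply Theorem 2 to $g$, with each coordinate in turn as the last variable. Formula (2) gives $|\partial_yg|\le C|g|/|y-e(x)|$. Let $Z$ be a nonempty closed subanalytic set with empty interior which contains all non-open cells and the graphs of all centers. Then
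$$|\nabla g|\le C|g|/\mathrm{dist}(\cdot,Z)\quad\text{outside }Z.\tag{4}$$

Read (4) as a bound on the local Lipschitz constant. Then both (4) and the assertion of the lemma are invariant under subanalytic bi-Lipschitz changes of coordinates. By Theorem 3, we may assume that $Z$ lies in Lipschitz graphs $\xi_1\le\dots\le\xi_k$. From now on points are written $(x,y)\in\mathbf R^{d-1}\times\mathbf R$.

Put $b_i=\xi_{i+1}-\xi_i$. On the layers below, between and above the graphs, use the respective coordinates
$$s=\xi_1(x)-y,\qquad s=\frac{y-\xi_i(x)}{\xi_{i+1}(x)-y},\qquad s=y-\xi_k(x).$$
Each of them ranges over $(0,\infty)$. On a layer write $g=G(x,s)$, and put $G=0$ over those $x$ where the layer is empty.

The quantity $|s\,\partial y/\partial s|$ is at most the vertical distance to the graphs. The graphs are Lipschitz, so this distance is at most $C\,\mathrm{dist}(\cdot,Z)$. Thus (4) gives $|s\,\partial_sG|\le C|G|$, and
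$$G(x,e^vs)=(1+O(|v|))\,G(x,s)\qquad\text{for bounded }v.\tag{5}$$

(Step 2: the base.)

Apply Theorem 2 to each $G$ in the variable $s$. List the following functions of $x$, extended by zero where they are undefined:

- all $b_i$ and all $g(x,\xi_i(x))$;
- the indicator of the base of each cell;
- for each graph cell, $\alpha$ and $G(x,\alpha(x))$;
- for each band, $a$, $a_i$, $\alpha$, $\alpha-e$, and also $\beta$, $\beta-e$ if $\beta$ is finite.

The induction hypothesis for this list gives $\delta_1,\dots,\delta_{d-1}$ and maps $\phi_{\theta'}$ of $\mathbf R^{d-1}$. Put $x'=\phi_{\theta'}(x)$. We claim that
$$G(x',s)=(1+O(|\theta'|))\,G(x,s)\qquad\text{for all }s>0.\tag{6}$$

Let $(x,s)$ lie in a band. Then $x'$ lies in its base. If $\beta$ is finite, write $s=(1-u)\alpha(x)+u\beta(x)$ and put $s'=(1-u)\alpha(x')+u\beta(x')$. If $\beta=\infty$, put $s'=s-\alpha(x)+\alpha(x')$. The point $(x',s')$ is in the same band.

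Since $\alpha,\beta\ge0$, we have $s'/s=1+O(|\theta'|)$. Since $e\notin(\alpha,\beta)$, there is no cancellation in the corresponding expression for $s-e(x)$ either, so
$$\frac{s'-e(x')}{s-e(x)}=1+O(|\theta'|).$$
Now (2) gives $G(x',s')=(1+O(|\theta'|))G(x,s)$, and (5) gives (6). For a graph cell the same argument applies with $s'=\alpha(x')$.

(Step 3: the lift.)

Let $\theta=(\theta',\theta_d)$. Let $\Phi_\theta$ send $(x,\xi_i(x))$ to $(x',\xi_i(x'))$, and act on each layer by $(x,s)\mapsto(x',e^{\theta_d}s)$. Property (b) follows from (5), (6) and the list.

The last coordinate of $\Phi_\theta(x,y)$ is
$$\xi_1(x')-e^{\theta_d}(\xi_1(x)-y)_++\sum_{i<k}b_i(x')\,\sigma(u_i)+e^{\theta_d}(y-\xi_k(x))_+,$$
where
$$u_i=\min\Big\{1,\frac{(y-\xi_i(x))_+}{b_i(x)}\Big\},\qquad \sigma(u)=\frac{e^{\theta_d}u}{1-u+e^{\theta_d}u}.$$
The $i$-th summand is zero where $b_i(x)=0$. Elsewhere $|\nabla u_i|\le C/b_i(x)$ and $b_i(x')\le2b_i(x)$. So each summand is uniformly Lipschitz. The inverse map has the same form, with $\phi_{\theta'}^{-1}$ and $-\theta_d$.

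Put $\delta_d(x,y)=\min\{1,\min_i|y-\xi_i(x)|\}$. Between two graphs, the vertical distance to them is $\asymp b_iu_i(1-u_i)$. This gives $\delta_d\circ\Phi_\theta\asymp\delta_d$, and completes (a).

It also shows that the last coordinate is monotone in $\theta_d$, with speed at least $c\,\delta_d$. For fixed $\theta'$, the values of $\theta_d$ allowed in (c) therefore have measure at most $C\eta/(\delta_d+\eta)$. Fubini's theorem and the induction hypothesis give (c).

Finally, the integral of $1/(\delta_d+\eta)$ over a bounded interval of $y$ is $O(\log(1/\eta))$. This gives (d).

Q.E.D.

Apply Lemma 2 to the indicator $1_W$ and the functions $(K-t_i)1_W$. Define
$$\rho(x)=\frac{e^{nK(x)/2}}{V_{1/n}(x)^{1/2}},\qquad D(x,y)=\inf_\Gamma\int_\Gamma\rho\,|dz|,$$
where $\Gamma$ runs over the rectifiable paths in $W$ from $x$ to $y$. The function $\log\rho$ is $Cn$-Lipschitz, and
$$c\,e^{nK/2}\le\rho\le n^{d/2}e^{nK/2},\qquad\int_W\rho^2e^{-nK}dx\le C\ell^d.\tag{7}$$

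**Main Theorem**

*Fix $j\ge1$, and put*
$$\Lambda_j(n)=\max_{x_0,\dots,x_j\in S}\ \min_{k\ne l}\ \frac{D(x_k,x_l)}{\max\{\rho(x_k),\rho(x_l)\}}.$$

*(I) We have*
$$c\,\ell^{-3d-2}(1+\Lambda_j^2)\ \le\ 1+\tau_j(n)\ \le\ C\,\ell^{3d}(1+\Lambda_j^2).$$

*(II) There are real numbers $\Delta_j\ge0$ and $\mu_j$ such that*
$$1+\tau_j(n)=e^{\Delta_jn}\,n^{\mu_j+o(1)}.$$

*(III) If (N) holds, then $\Delta_j=0$, the number $\mu_j$ is rational, and*
$$1+\tau_j(n)=n^{\mu_j}(\log n)^{O(1)}.$$

*(IV) Without (N), the exponent can be irrational. Let $-2<a<2$, $W=[-2,3]\times[0,1]$ and $K(x,y)=27-x^3+3xy^4+ay^6$. Then*
$$\tau_1(n)=e^{(2-a)n}\,n^{a/12-3/2}\,(\log n)^{O(1)}.$$

The proof uses two lemmas on the distance $D$. The first is a weighted version of the theorem of Kurdyka & Orro (1997) on geodesic distances.

**Lemma 3** *Consider a definable family of connected compact sets $X\subset W$ with positive functions $\omega$ on them. Suppose that $\log\omega$ is $L$-Lipschitz, where $L\ge2$ may vary in the family. Let $D_\omega$ be the distance in $X$ for the length element $\omega|dz|$. There is a function $\tilde D$, definable in the two points and the parameters, with*
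$$\tilde D\le D_\omega\le C(\log L)\,\tilde D .$$

**Proof**

For $y\in X$ and $R>0$, put
$$N(y,R)=\{z\in X:\omega(z)|z-y|\le R\}.$$
These sets have at most $B$ components, for some constant $B$. Call two points $R$-linked if they lie in one component of some $N(y,R)$. Let $\tilde D(x,x')$ be the infimum of those $R$ for which $x$ and $x'$ are joined by a chain of at most $2^{B+2}$ such links. It is definable by Theorem 4(a).

Join two $R$-linked points in $N(y,R)$ by the path of Theorem 4(b). Its part in a shell $r\le|z-y|\le2r$ has $\omega$-length at most $CR$. There are $O(\log L)$ dyadic shells with $r\ge1/L$. On $|z-y|\le1/L$ we have $\omega(z)\asymp\omega(y)$. So the remaining part lies within $CR/\omega(y)$ of $y$, and also has $\omega$-length at most $CR$. This proves the second inequality.

Conversely, take a path from $x$ to $x'$ of $\omega$-length less than $R$. Subdivide it by points $z_0,\dots,z_P$ so finely that consecutive points are $R$-linked and
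$$\sum_i\omega(z_i)|z_{i+1}-z_i|\le R.$$
Call an index $a$ a *record from* $b$ if $\omega(z_a)\le\omega(z_i)$ for all $i$ between $a$ and $b$ inclusive. In that case $z_a\in N(z_b,R)$.

Say that an interval $I$ of indices has order $k$ if, for every $b\in I$, the records from $b$ in $I$ occupy at most $k$ components of $N(z_b,R)$. We show that the ends of such an interval are joined by at most $4(2^k-1)$ links. An interval of order $0$ is empty, since $b$ is a record from itself.

Let $k\ge1$, and let $v\in I$ minimize $\omega(z_v)$. Let $a_1$ and $a_2$ be the first and last indices in $I$ whose points are $R$-linked to $z_v$. Let $I_1$ and $I_2$ be the parts of $I$ before $a_1$ and after $a_2$.

The index $v$ is a record from every $b\in I$, and the component of $z_v$ in $N(z_b,R)$ contains no point indexed by $I_1\cup I_2$. Hence $I_1$ and $I_2$ have order $k-1$. We cross $I_1$, use the four links
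$$a_1-1\to a_1\to v\to a_2\to a_2+1,$$
and cross $I_2$, omitting empty parts. This takes at most $8(2^{k-1}-1)+4=4(2^k-1)$ links.

The whole interval has order $B$, so $\tilde D(x,x')\le R$.

Q.E.D.

Put
$$\rho_+=\rho\,\exp\big(n\kappa(K)/(2\ell^2)\big),$$
and let $D_+$ be its distance. Let $H(x,y)$ be the infimum of the levels $s$ for which $x$ and $y$ lie in one component of $W_s$.

**Lemma 4** *Let $x,y\in S(4c_0)$.*

*(a) $D_+(x,y)\le CD(x,y)$.*

*(b) Put $\beta=H(x,y)-\max\{K(x),K(y)\}$. Then $\beta$ is within $C/n$ of a difference of two elements of $T$, and*
$$1+\frac{D(x,y)}{\max\{\rho(x),\rho(y)\}}=\exp\big(n\beta/2+O(\ell)\big).$$

**Proof**

We use two observations.

(i) The function $s+\kappa(s)/\ell^2$ is increasing. So, by (7) and Theorem 4(b), two points in one component of $W_s$ satisfy
$$D\le Cn^{d/2}e^{ns/2},\qquad D_+\le Cn^{d/2}e^{n(s+\kappa(s)/\ell^2)/2}.$$

(ii) A path of diameter at least $1/n$ on which $K$ reaches $t$ has $\rho$-length at least $c\,e^{nt/2}/n$.

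For (a), put $h=\ell^2/n$. Let $\Gamma$ join $x$ to $y$, and let $t=\max_\Gamma K$. Where $\kappa(K)\le h$ we have $\rho_+\le2\rho$. So we may suppose that $\Gamma$ leaves this set, and then (ii) applies to it.

If $\kappa(t)\ge h/2$, let $t_i$ be the largest element of $T$ below $t$, and put $s=t_i+4c_0/n$. The points $x,y$ belong to $W_s$. By Lemma 1(b) they lie in one component of it. So
$$D_+(x,y)\le Cn^{d/2}e^{nt/2}e^{-\ell^2/4},$$
which is less than the $\rho$-length of $\Gamma$.

If $|t-t_i|<h/2$, put $s=t_i-h$. Follow $\Gamma$, and whenever it meets a component of $W_s$, replace its part up to the last visit to that component by a path as in (i). There is a bounded number of replacements. Each has $\rho_+$-length at most $Cn^{d/2}e^{nt/2}e^{-\ell^2/4}$. On the rest of $\Gamma$ we have $\kappa(K)\le h$. This proves (a).

For (b), Lemma 1(b) shows that either $\beta=0$ or $H(x,y)\in T$. This gives the first assertion. The upper estimate follows from (i) and (7). The lower estimate follows from (ii) and (7) if $|x-y|\ge1/n$. Otherwise the segment from $x$ to $y$ shows that $\beta\le C/n$, and the lower estimate is trivial.

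Q.E.D.

**Proof of Main Theorem**

(A random deformation)

Choose $\theta$ uniformly in $[-c/\ell^2,c/\ell^2]^d$, and write $\Phi=\Phi_\theta$. Then $\Phi(W)=W$. If $c$ is small enough,
$$|K(\Phi^{\pm1}(x))-K(x)|\le\kappa(K(x))/\ell^2,\qquad\rho(\Phi^{\pm1}(x))\le C\rho_+(x).\tag{8}$$
Choose $\zeta$ uniformly in $W$, independently of $\theta$, and put
$$\Pi(x)=(1-1/n)x+\zeta/n,\qquad\Psi=\Pi\circ\Phi .$$
The map $\Psi:W\to W$ is $C$-Lipschitz, and $|\Psi(x)-\Phi(x)|\le C/n$.

By Lemma 2(c), the density of $\Psi(x)$ at a point $y$ is at most
$$Cn^d\,\mathbf P\{|\Phi(x)-y|\le C/n\}\le C\ell^{2d}/V_{1/n}(x).$$
Together with (8), this gives, for every $F\ge0$ and $x\in W$,
$$\mathbf E\,F(\Psi(x))\le C\ell^{2d}\rho_+(x)^2\int_WFe^{-nK}.\tag{9}$$

(Upper bound in (I))

Let $f\in C^1(W)$. For a path $\Gamma$ from $x$ to $y$,
$$|f(\Psi(x))-f(\Psi(y))|\le C\int_\Gamma|\nabla f|(\Psi(z))\,|dz| .$$
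Minkowski's inequality, (9) and Lemma 4(a) give
$$\mathbf E\,|f(\Psi(x))-f(\Psi(y))|^2\le C\ell^{2d}D(x,y)^2\,\mathcal E(f)\qquad(x,y\in S).\tag{10}$$

Put $\Lambda=1+\Lambda_j$. Let $y_1$ minimize $\rho$ on $S$. Let $y_{k+1}$ minimize $\rho$ on the compact set
$$\{x\in S\mid D(x,y_l)\ge\Lambda\rho(x)\text{ for all }l\le k\},$$
as long as this set is nonempty. The values $\rho(y_k)$ do not decrease. So a choice of $j+1$ points would contradict the definition of $\Lambda_j$. Thus at most $j$ points are chosen. For each $x\in S$, let $y(x)$ be the first of them with $D(x,y(x))<\Lambda\rho(x)$.

Define the random quadratic form
$$Q(f)=\int_S|f(\Psi(x))-f(\Psi(y(x)))|^2e^{-nK(x)}dx .$$
By (10) and (7), $\mathbf E\,Q(f)\le C\ell^{3d}\Lambda^2\mathcal E(f)$.

Let $\mathcal F\subset C^1(W)$ have dimension $j+1$. Consider the trace of $Q$ with respect to $\mathcal E$ on $\mathcal F$ modulo constants. Its expectation is at most $C(j+1)\ell^{3d}\Lambda^2$. So we can fix $\Psi$ such that $Q\le C\ell^{3d}\Lambda^2\mathcal E$ on all of $\mathcal F$.

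Choose $0\neq f\in\mathcal F$ which vanishes at every $\Psi(y_k)$. By (8), $\Phi^{-1}(S(c_0))\subset S$, and $\Phi$ changes $e^{-nK}$ on $S$ by a bounded factor. Since $\Phi$ is bi-Lipschitz,
$$\int_{S(c_0)}(f\circ\Pi)^2e^{-nK}\le C\int_S(f\circ\Psi)^2e^{-nK}=CQ(f).$$
Integration along the segments from $x$ to $\Pi(x)$ gives $\|f-f\circ\Pi\|^2\le Cn^{-2}\mathcal E(f)$. Now (3) yields $\|f\|^2\le C\ell^{3d}\Lambda^2\mathcal E(f)$, and (1) gives the upper bound.

(Lower bound in (I))

We may assume $\Lambda_j\ge1$. Let $x_0,\dots,x_j$ attain $\Lambda_j$, ordered so that $\rho_k=\rho(x_k)$ does not decrease. Put $X_k=\Psi(x_k)$.

Apply $\Phi^{-1}$ to paths. By (8) and Lemma 4(a),
$$D(x_k,x_l)\le CD_+(\Phi(x_k),\Phi(x_l))\le CD(\Phi(x_k),\Phi(x_l)).$$
Also $\rho(X_k)\asymp\rho_k$ and $D(\Phi(x_k),X_k)\le C\rho_k/n$. Hence, for every $\Psi$,
$$D(X_k,X_l)\ge R_k:=c\Lambda_j\rho_k\qquad(l<k).$$

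We separate these random points by deterministic functions, using the exponential shifts of Miller, Peng & Xu (2013). Let $\mathcal N$ be a $1/n$-dense subset of $W$ with at most $Cn^d$ points. Put $r_k=R_k/(8(d+1)\ell)$. For $1\le k\le j$ and $z\in\mathcal N$, take an exponential variable $e_{kz}$ of mean $r_k$ and a fair sign $\sigma_{kz}$. All these variables and $\Psi$ are independent.

The $k$-score of $z$ at $x$ is $e_{kz}-D(x,z)$. The $k$-winner at $x$ is the point of $\mathcal N$ with the highest $k$-score. Fix $\Psi$ for the moment.

With probability $1-O(1/n)$, all $e_{kz}\le R_k/8$. For $l\le k$, some point of $\mathcal N$ is within $D$-distance $C\rho_l/n\le R_k/8$ of $X_l$. So the $k$-winner at $X_l$ is within $R_k/4$ of $X_l$. In particular, the $k$-winner at $X_k$ differs from the $k$-winners at $X_0,\dots,X_{k-1}$.

At a fixed point, the $k$-winner leads by less than $\varepsilon r_k$ with probability at most $\varepsilon$. Indeed, for every real $b$,
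$$\mathbf P\{b\le e_{kz}<b+\varepsilon r_k\}\le\varepsilon\,\mathbf P\{e_{kz}\ge b\}.$$
We apply this conditionally on the other scores, and sum over $z$.

Take $\varepsilon=1/(4(j+1)^2)$. With probability at least $2^{-(j+1)^2-1}$, the following event occurs: for all $k\ge1$ and $l\le k$, the $k$-winner at $X_l$ leads by at least $\varepsilon r_k$, and its sign is $+$ if $l=k$ and $-$ if $l<k$. By Fubini's theorem, we can fix all $e_{kz}$ and $\sigma_{kz}$ so that this event has probability at least $c$ with respect to $\Psi$.

Let $u_k(x)$ be the highest $k$-score at $x$ with sign $+$, minus the highest with sign $-$. Put
$$f_l=\big(\min\{u_l,-u_{l+1},\dots,-u_j\}\big)_+\qquad(0\le l\le j),$$
where $u_0$ is omitted. These functions are $2$-Lipschitz for $D$. So $|\nabla f_l|\le2\rho$, and $\mathcal E(f_l)\le C\ell^d$ by (7).

On the above event $f_l(X_l)\ge\varepsilon r_l$. By (9),
$$\|f_l\|^2\ge c\,r_l^2/(\ell^{2d}\rho_l^2)\ge c\,\Lambda_j^2/\ell^{2d+2}.$$
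The sets $\{f_l>0\}$ are disjoint, so the $f_l$ are orthogonal for both forms. Formula (1) gives $\tau_j\ge c\Lambda_j^2/\ell^{3d+2}$. This completes (I).

(Proof of (II))

The function $\rho$ and the set $S$ are definable in $\mathbf R_{\rm an,exp}$, with $n$ as a parameter. In the definition of $\Lambda_j$, replace $D$ by the function $\tilde D$ of Lemma 3 and the maximum by a supremum. Call the result $\tilde\Lambda_j$. Then $b(n)=\log(1+\tilde\Lambda_j^2)$ is definable, and (I) gives
$$\log(1+\tau_j)=b(n)+O(\log\ell).$$

By Lemma 4(b), $b(n)=n\Delta(n)+O(\ell)$, where $\Delta(n)$ belongs to the finite set $T-T$. By Theorem 4(c), $b(n)/n$ converges. So $\Delta(n)$ equals a constant $\Delta_j\ge0$ for large $n$. The function $(b(n)-n\Delta_j)/\log n$ is bounded and definable. Its limit is $\mu_j$.

(Proof of (III))

Take $T=\{0\}$. Then $\Delta_j=0$, $S=W_{2c_0/n}$, and every $W_s$ with $s>0$ is connected.

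For $s\ge2c_0$, define $\Lambda(n,s)$ in the same way as $\Lambda_j$, but with $V_{1/n}^{-1/2}$ in place of $\rho$ and with paths restricted to $W_{s/n}$. For each fixed $s$,
$$c\,\Lambda(n,\ell^2)\le\Lambda_j(n)\le C_s\,\Lambda(n,s).\tag{11}$$
The second inequality holds because $e^{nK/2}\le e^{s/2}$ on $W_{s/n}$. The first holds because, by (i) and (ii) in the proof of Lemma 4, a nearly shortest path between points of $S$ does not leave $W_{\ell^2/n}$.

The new weight and domain are subanalytic in $\eta=1/n$ and $s$. By Lemma 3, there is a subanalytic function $G(\eta,s)\ge1$ with
$$G(1/n,s)\le1+\Lambda(n,s)^2\le C\ell^2G(1/n,s).$$

Apply Theorem 2 to $G$ in the variable $\eta$, and consider the band $0<\eta<\beta(s)$ over large $s$. There $G\asymp|a(s)|\,|\eta-e(s)|^r$. If $e$ vanishes for large $s$, put $\mu=-r$. Otherwise put $\mu=0$, and note that $G\asymp|a(s)||e(s)|^r$ when $\eta\le|e(s)|/2$.

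The functions $a$, $\beta$ and a nonzero $e$ behave like powers of $s$. So there are $s_0\ge2c_0$ and $p$ such that
$$s^{-p}\le\eta^\mu G(\eta,s)\le s^p\qquad(s\ge s_0,\ \ 0<\eta\le s^{-p}).$$
Use this with $s=\ell^2$ and $s=s_0$ in (11). We obtain $1+\Lambda_j^2=n^\mu\ell^{O(1)}$ with $\mu$ rational, and (I) gives (III).

For (IV) we need the following consequence of (I).

**Lemma 5** *Suppose that every point of $W$ can be joined to one of two fixed points by a path on which $K$ does not increase. Fix a level $t$, and use the weight $e^{-n(K-t)}$ in $\|\cdot\|$ and $\mathcal E$. Let $f$ be Lipschitz with $\mathcal E(f)\le n^C$.*

*Let a random path in $W$ have endpoints $X,X'\in W_{t-c}$ with densities at most $n^C$, and $f(X)-f(X')=1$. Suppose that its expected arc length measure has a density $J$. Then*
$$\tau_1\le4\mathcal R\|f\|^2,\qquad\text{where }\ \mathcal R=\int_WJ^2e^{n(K-t)}.$$

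**Proof**

Among any three points, two descend to the same point and have $\beta=0$ in Lemma 4(b). So $\tau_2\le n^C$ by (I).

Let $g$ be the projection of $f$ onto the eigenfunctions for $\gamma_0$ and $\gamma_1$. Then
$$\mathcal E(g)\le\|f\|^2/\tau_1,\qquad \|f-g\|^2\le\tau_2\,\mathcal E(f)\le n^C.$$
The weight is at least $e^{cn}$ on $W_{t-c}$. So $\mathbf E|(f-g)(X)|$ and $\mathbf E|(f-g)(X')|$ tend to zero. Hence
$$\tfrac12\le\mathbf E|g(X)-g(X')|\le\int|\nabla g|\,J\le(\mathcal R\,\mathcal E(g))^{1/2},$$
and the claim follows.

Q.E.D.

(Proof of (IV))

Put $z=x/y^2$. Then
$$P:=K-27=y^6p(z),\qquad p(z)=3z-z^3+a .$$
The minimum of $p$ on $z\le1$ is $p(-1)=a-2<0$. Its maximum on $z\ge-1$ is $p(1)=a+2>0$.

A point with $x\ge y^2$ descends to $(3,0)$, by first increasing $x$ and then decreasing $y$. A point with $x\le y^2$ descends to $(-1,1)$, by first moving horizontally to the parabola $x=-y^2$ and then following it. In particular $\min K=K(3,0)=0$. We use Lemma 5 with $t=27$, so that the weight is $e^{-nP}$.

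Put $s=\ell/12$ and $y_*=(s/n)^{1/6}$. Then
$$y_*e^{(2-a)s}=n^{-a/12}\ell^{O(1)},\qquad y_*^{-1}e^{-(2+a)s}=n^{-a/12}\ell^{O(1)}.\tag{12}$$
Let $\chi(u)=\min\{1,u_+\}$ and
$$f=\chi(ny^6-s)\,\chi(\ell(1-z)).$$

On $\{x\le y^2\}$, the function $P$ has its only minimum at $(-1,1)$. There $\partial_x^2P=6$ and $\partial_yP=6a-12<0$. Laplace's method gives
$$\|f\|^2\asymp e^{(2-a)n}n^{-3/2}.$$
The minimum of $\|f-b\|^2$ over constants $b$ has the same order, because $f$ vanishes near $(3,0)$, where the mass is much larger.

The gradient of $f$ is supported on two sets. We use $dx\,dy=y^2dz\,dy$.

- On $\{s\le ny^6\le s+1,\ z\le1\}$, the first factor has gradient $O(\ell/y_*)$, and $\int e^{-nP}dz\le Ce^{(2-a)s}$. The contribution to $\mathcal E(f)$ is at most $C\ell^2y_*e^{(2-a)s}$.
- On $\{y\ge y_*,\ 1-1/\ell\le z\le1\}$, the second factor has gradient $O(\ell/y^2)$, and $p\ge2+a-3/\ell^2$. The contribution is at most $C\ell y_*^{-1}e^{-(2+a)s}$.

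By (12), $\mathcal E(f)\le n^{-a/12}\ell^{C}$. Formula (1) for the span of $1$ and $f$ gives the lower bound in (IV).

For the upper bound, take independent uniform variables $\sigma\in[0,1]$, $y_0\in[1/2,1]$ and $x_1\in[2,3]$. Start at height $y_0$ on the parabola $z=-1+\sigma/\ell$. Follow it down to the height where $ny^6=s+\sigma$. Then move horizontally to $x=x_1$. The endpoints satisfy the conditions of Lemma 5.

- The first part of the path lies in $\{y\ge y_*,\ -1\le z\le-1+1/\ell\}$. It has $J\le C\ell/y^2$, and there $p\le a-2+3/\ell^2$. Its contribution to $\mathcal R$ is at most $C\ell y_*^{-1}e^{-(2-a)s}$.
- The second part lies in $\{s\le ny^6\le s+1,\ z\ge-1\}$. It has $J\le C\ell/y_*$, and there $\int e^{nP}dz\le Ce^{(2+a)s}$. Its contribution is at most $C\ell^2y_*e^{(2+a)s}$.

By (12), $\mathcal R\le n^{a/12}\ell^C$. Lemma 5 completes the proof.

Q.E.D.

Part (III) also holds for the posterior of a random sample.

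**Corollary** *Assume (N). Suppose that the empirical Kullback information has the form*
$$K_n=K+\sum_{a=1}^p\zeta_{na}E_a,$$
*where the $E_a$ are analytic near $W$, $E_a^2\le CK$ on $W$, and the random variables $\sqrt n\,\zeta_{na}$ are bounded in probability. Let $\hat\tau_j$ be the relaxation times of the posterior $e^{-nK_n}\psi$. With probability tending to one,*
$$1+\hat\tau_j=n^{\mu_j}(\log n)^{O(1)},$$
*with the same rational number $\mu_j$.*

**Proof**

Work on the event that all $|\sqrt n\,\zeta_{na}|\le B$, and let the constants depend on $B$. Then
$$K/2-C/n\le K_n\le2K+C/n .$$

In a chart of Lemma 1, $K\circ\pi$ is a unit times $\prod u_i^{k_i}$. The bound $E_a^2\le CK$ forces $E_a\circ\pi$ to be divisible by $\prod u_i^{\lceil k_i/2\rceil}$. The operators $u_i\partial_i$ preserve this divisibility, and $Y'$ is supported in $\{K>0\}$. Hence $|Y\cdot\nabla E_a|\le C\sqrt K$, and
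$$Y\cdot\nabla K_n\ge K/2-C/n .$$
So (3) holds for the weight $e^{-nK_n}$, with $W_{C/n}$ in place of $S(c_0)$.

On such sets, the weights $e^{-nK_n}$, $e^{-nK/2}$ and $e^{-2nK}$ are comparable. By (1) and (3),
$$c\,(1+\tau_j(n/2))\le1+\hat\tau_j\le C\,(1+\tau_j(2n)).$$
Apply (III). One more power of $\ell$ absorbs the constants, and $B$ is arbitrary.

Q.E.D.

Reduced rank regression with inputs of finite fourth moment and positive definite second moment has this form. The $E_a$ are the entries of $BA-B_0A_0$ and their products.

**Remark 1**

If $K$ has infinitely many zeros, then $\tau_j\ge c$ for each $j$, and the term $1$ in Main Theorem can be omitted. Indeed, the integral of $e^{-nK}$ over a ball around a zero has the same order for all sufficiently small radii (Watanabe (2009)). So bump functions around $j+1$ zeros satisfy $\mathcal E(f)\le C\|f\|^2$.

**Remark 2**

Condition (N) holds if $K$ is homogeneous and $0\in W$. This includes reduced rank regression and deep linear networks with true matrix zero.

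It also holds on every sufficiently small ball around a zero $x_0$ of a nonnegative $K$. Otherwise there would be points arbitrarily near $x_0$ at which $K>0$ and $\nabla K$ is a nonpositive multiple of $x-x_0$. The curve selection lemma would give a curve of such points starting from $x_0$. Along it $K$ could not increase from $0$, a contradiction.

The exponent can be positive under (N). For $K=y^2(y^4+(x^2-1)^4)$ on $[-2,2]^2$, the function $f=\max\{-1,\min\{1,2x\}\}$ has mean zero, $\|f\|^2\ge cn^{-1/3}$ and $\mathcal E(f)\le Cn^{-1/2}$. So $\mu_1\ge1/6$, although there is no energy barrier.

**Remark 3**

Singular saddles already occur in reduced rank regression with one hidden unit. Let $A\in\mathbf R^M$ and $B\in\mathbf R^N$, with $M,N\ge2$. On the ball of radius $2$, let
$$K=\tfrac12\|BA^t-e_1e_1^t\|^2=\tfrac12+\tfrac12|A|^2|B|^2-A_1B_1 .$$
Then
$$\tau_1\asymp\begin{cases}e^{n/2}\,n^{-\max\{M,N\}/2},&M\ne N,\\[2pt] e^{n/2}\,n^{-M/2}/\log n,&M=N.\end{cases}$$

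To prove this, note first that every point descends to one of $\pm(e_1,e_1)$. We equalize $|A|$ and $|B|$ with $BA^t$ fixed, rotate both vectors onto the first axis, and rescale them.

Write $A=(u+v,A')$ and $B=(u-v,B')$. Use Lemma 5 with $t=1/2$, and let $f$ be $\sqrt n\,u$ truncated to $[-1/2,1/2]$. It has mean zero. The values of $\lambda$ and $m$ in Aoyagi & Watanabe (2005) give $\|f\|^2\asymp e^{n/2}n^{-(M+N-1)/2}$ and
$$I:=\int_{|A'|,|B'|\le1/4}e^{-n|A'|^2|B'|^2/2}\asymp n^{-(\min\{M,N\}-1)/2}\,\ell^{\,m-1},$$
where $m=2$ if $M=N$ and $m=1$ otherwise. The order is the same for any other fixed radius.

Since $K-\frac12\ge\frac12|A'|^2|B'|^2+v^2-u^2$, we have $\mathcal E(f)\le CI$.

For the random path, draw $(A',B')$ with density proportional to the integrand of $I$. Draw $v\in[0,n^{-1/2}]$ and $u_0\in[1/4,1/2]$ uniformly, and let $u$ run from $u_0$ to $-u_0$. On these paths,
$$K-\tfrac12\le\tfrac12|A'|^2|B'|^2-\tfrac12u^2+C/n,\qquad J\le C\sqrt n\,I^{-1}e^{-n|A'|^2|B'|^2/2}.$$
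So $\mathcal R\le C/I$, and $\tau_1\asymp\|f\|^2/I$.

## 5 Discussion and Conclusion

We have shown that each slow relaxation time of a real analytic learning machine has a well defined power of $n$. One conformal metric gives all these powers, whether the delay comes from an energy barrier or from a narrow passage between singularities.

Near a true parameter, the dynamical exponent is rational, like the learning coefficient. At a saddle this analogy fails. For all $|a|<2$, the critical level in (IV) consists of three smooth branches $x=z_iy^2$. The same two blowing-ups resolve it, with the same multiplicities. Nevertheless $\mu_1=a/12-3/2$. This is the family by which Henry & Parusiński (2003) showed that bi-Lipschitz equivalence of functions has moduli.

The proof shows why the modulus appears. The best paths leave the valley before they reach the critical point, and cross a thin ridge at an excess height of order $(\log n)/n$. At this height the Boltzmann factor is itself a power of $n$, and it depends on the coefficients of $K$.

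Three questions remain open here. We have not determined the logarithmic factors in general. In (II) we have proved only the error $n^{o(1)}$, although a power of $\log n$ seems likely. Finally, the Corollary does not treat the effect of sample fluctuations on saddles at positive levels.
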